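# MPCC: The Least Number of Strongly Stable M-stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count M-stationary points of mathematical programs whose constraints are all complementarity constraints (MPCC). The feasible set is assumed to be compact, connected and of positive dimension, with MPCC-LICQ at each of its points. We show that, as soon as it contains a biactive point, some polynomial objective has exactly one M-stationary point, and this point is strongly stable in the sense of Kojima. If, in addition, the dimension is at least two, then every finite family of strongly stable M-stationary points that includes a local minimizer is the entire M-stationary set of some objective.

A topological lower bound survives when $f$ and $-f$ are counted together. If there is a biactive point and all counted points are strongly stable, the least total is exactly $\max\{2,\mu-V\}$. Here $\mu$ is the Morse number of the smoothed feasible set and $V$ is the number of points with at least two biactive indices. Half of this total bounds the mean number of M-stationary points of a linear objective from below. Finally, for two or more constraints and dimension at least two, we construct feasible sets with arbitrarily large first Betti number on which almost every linear objective has exactly one M-stationary point.

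**Keywords** Complementarity constraints · M-stationarity · Strong stability · Morse inequalities · Total absolute curvature

**Mathematics Subject Classification** 90C33 · 90C31 · 57R70

## 1 Introduction

The subject of this paper is the mathematical program with complementarity constraints (MPCC)

$$\min_{x\in M} f(x),\qquad M=M[r,s]=\{x\in\mathbb R^n:\ \min\{r_m(x),s_m(x)\}=0,\ m\in L\},\tag{1.1}$$

where $L=\{1,\dots,l\}$ and $f,r_m,s_m\in\mathcal C^2(\mathbb R^n,\mathbb R)$. An equation $h(x)=0$ is covered by writing $\min\{h(x),1\}=0$. Standard inequality constraints are not considered. An index $m$ is *biactive* at $x\in M$ if $r_m(x)=s_m(x)=0$, and a point with such an index is called biactive as well. We put $d=n-l$ and assume throughout:

**(A)** $M$ is nonempty, compact and connected, $d\ge1$, and at each point of $M$ the gradients of the active constraints are linearly independent (MPCC-LICQ).

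Günzel, Hernández Escobar and Rückmann [5] characterized, under MPCC-LICQ, the M-stationary points of (1.1) that are strongly stable in the sense of Kojima [11]. Their conditions are local. In [5, Remark 5.1] they also relate M-stationary points to changes in the topology of the lower level sets. This raises the question whether their characterization can be supplemented by global conditions. Without biactive points it can: $M$ is then a manifold of class $\mathcal C^2$, strong stability means nondegeneracy, and the Morse inequalities hold.

We answer this question in three steps, for feasible sets that satisfy (A) and contain a biactive point.

- For $d\ge2$, the only global condition on a finite set of strongly stable M-stationary points is that it contains a local minimizer (Theorem 4.1).
- Among objectives whose M-stationary points are all strongly stable, the least number of these points is $1$. For $f$ and $-f$ together it is $\max\{2,\mu-V\}$ (Theorem 4.2). Here $\mu$ is the Morse number of a smoothing of $M$, and $V\le\infty$ counts the points with at least two biactive indices.
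- Half of the latter number bounds the mean number of M-stationary points of a linear objective from below. The bound is best possible if one variable and one equation may be added (Theorem 5.1). For $l=1$ it is at least half the sum of the Betti numbers of $M$. For any $l,d\ge2$, the mean can equal $1$ while the first Betti number is arbitrarily large (Theorem 5.2).

The closest earlier work is the critical point theory of Jongen, Rückmann and Shikhman [9], which gives Morse relations for C-stationary points. For the strong stability of those points see [6, 10]. It is known that M-stationarity can miss a topologically relevant point [9, 17]. Such examples leave open how many M-stationary points a *given* feasible set enforces, in particular when its biactive points occupy only a small contractible region. We are not aware of an earlier answer. For sparsity constraints, by contrast, M-stationary points do satisfy a Morse relation [13].

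Several of our tools have classical models. Smoothing of the minimum function is taken from [4]. Lemma 3.2 is a version, for our smoothing, of a known type of convergence result, cf. [2]. Moving critical points to a place where they can be discarded is familiar from open manifolds [7]. Minima of smooth functions are used in hybrid control to avoid unwanted critical points [14]. Theorem 5.1 is an analogue of the Chern–Lashof inequality [3], and its sharpness uses Kuiper's stretching argument, see [12]. The sets in Theorem 5.2 are related to Banchoff's tight polyhedral surfaces [1].

Section 2 fixes notation and quotes the characterization from [5]. Section 3 treats the smoothed feasible set. Sections 4 and 5 contain the main results, and Section 6 some final remarks.

## 2 Notations and Auxiliary Results

Write $F=(F_1,\dots,F_{2l})=(r,s)$ and let $I_{rs}(x)$ be the set of biactive indices at $x$. MPCC-LICQ gives $|I_{rs}(x)|\le d$. The Lagrange function is
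$$\mathbf L(x,\rho,\sigma)=f(x)-\rho^Tr(x)-\sigma^Ts(x).$$

A point $x\in M$ is *W-stationary* if there is $(\rho,\sigma)$ with
$$D_x\mathbf L(x,\rho,\sigma)=0,\qquad \rho_mr_m(x)=\sigma_ms_m(x)=0,\quad m\in L.$$
This Lagrange vector is unique. The point is *C-stationary* if also $\rho_m\sigma_m\ge0$ for all $m$. It is *M-stationary* if, for each $m$, either $\rho_m,\sigma_m>0$ or $\rho_m\sigma_m=0$. We denote the sets of these points by $\Sigma^C(f)$ and $\Sigma^M(f)$. Under MPCC-LICQ, local minimizers are M-stationary.

The *reduced Hessian* at a W-stationary point $x$ is the restriction of $D_x^2\mathbf L$ to the common kernel of the active gradients. Its number of negative eigenvalues is the *quadratic index*. We call $x$ *nondegenerate* if the reduced Hessian is nonsingular and $\rho_m\sigma_m\ne0$ for all $m\in I_{rs}(x)$.

**Definition 2.1** [5] A point $\bar x\in\Sigma^M(f)$ is *strongly stable* if some $\bar\delta>0$ has the following property. For each $\delta\in(0,\bar\delta]$, every problem whose data are sufficiently $\mathcal C^2$-close to $(f,r,s)$ on the ball $B(\bar x,\bar\delta)$ has precisely one M-stationary point in that ball, and this point lies in $B(\bar x,\delta)$.

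Let $\mathcal F$ be the set of objectives all of whose M-stationary points are strongly stable.

**Proposition 2.1** [5, Theorem 4.3] *Let $\bar x\in\Sigma^M(f)$. Let $Z$ consist of those constraints $r_m,s_m$, $m\in I_{rs}(\bar x)$, whose multipliers vanish. For $Z'\subset Z$ let $T(Z')$ be the common kernel of the gradients of all active constraints outside $Z'$. Then $\bar x$ is strongly stable if and only if*

1. *$\rho_m,\sigma_m\ge0$ and $\rho_m+\sigma_m>0$ for all $m\in I_{rs}(\bar x)$, and*
2. *the determinant of $D^2_x\mathbf L$ restricted to $T(Z')$ has the same nonzero sign for all $Z'\subset Z$. On the zero space it counts as positive.*

In particular, nondegenerate M-stationary points are strongly stable.

**Lemma 2.1**

1. *If $f\in\mathcal F$, then $\Sigma^M(f)$ is finite, and $|\Sigma^M(\tilde f)|=|\Sigma^M(f)|$ for all $\tilde f$ sufficiently $\mathcal C^2$-close to $f$ on a large ball.*
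2. *For each $f$ and almost all $c\in\mathbb R^n$, every W-stationary point of $f+c^Tx$ is nondegenerate.*
3. *The function $c\mapsto|\Sigma^M(c^Tx)|$ is integrable on the unit sphere.*

*Proof* (1) Let $f^k\to f$ in $\mathcal C^1$ near $M$, let $x^k\in\Sigma^M(f^k)$ and $x^k\to x$. By MPCC-LICQ the Lagrange vectors are bounded. The conditions defining M-stationarity are closed, so $x\in\Sigma^M(f)$. Hence $\Sigma^M(f)$ is compact, and it is discrete by strong stability. Choose small disjoint balls around its points. For $\tilde f$ close to $f$, each ball contains exactly one M-stationary point, and the limit argument excludes further ones.

(2) For $J\subset\{1,\dots,2l\}$ let $S_J$ be the manifold of points at which $F_J=0$ and $DF_J$ has rank $|J|$. Consider
$$G_J:S_J\times\mathbb R^J\to\mathbb R^n,\qquad G_J(x,\lambda)=DF_J(x)^T\lambda-Df(x)^T.$$
This is a $\mathcal C^1$ map between $n$-dimensional manifolds. A W-stationary point of $f+c^Tx$ with active set $J$ gives a point of $G_J^{-1}(c)$, which is regular exactly when the reduced Hessian is nonsingular. The critical values of $G_J$ form a null set by Sard's theorem. The images of the hypersurfaces $\lambda_j=0$ are null sets as well.

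(3) By (1) and (2), the function is continuous almost everywhere and therefore measurable. Take $f=0$ and $\|c\|\le1$. The relevant points of $G_J^{-1}(c)$ lie in the product of the compact set $\{x\in M:F_J(x)=0\}\subset S_J$ with a fixed ball. The area formula gives integrability on the unit ball. Since the function is constant on open rays, the claim follows. □

## 3 Morse Functions on the Smoothed Feasible Set

Fix an even $\theta\in\mathcal C^\infty(\mathbb R,\mathbb R)$ with $\theta(\tau)=|\tau|$ for $|\tau|\ge1$ and $\theta''>0$ on $(-1,1)$. For $\delta>0$ put
$$t_m=r_m-s_m,\qquad e_\delta(\tau)=\tfrac12\big(\delta\theta(\tau/\delta)-\tau\big).$$
We have $0\le e_\delta(\tau)\le\delta/2$ for $\tau\ge0$, and $e_\delta(\tau)=0$ for $\tau\ge\delta$. Define
$$h^\delta_m=\tfrac12\big(r_m+s_m-\delta\theta(t_m/\delta)\big)=\min\{r_m,s_m\}-e_\delta(|t_m|).$$
Then
$$Dh_m^\delta=\tfrac12(1-\omega_m)Dr_m+\tfrac12(1+\omega_m)Ds_m,\qquad\omega_m=\theta'(t_m/\delta)\in[-1,1].\tag{3.1}$$

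By (A) there are $\eta>0$ and a bounded open set $U\supset M$ such that, at every $x\in\overline U$, the gradients $DF_j(x)$ with $|F_j(x)|\le3\eta$ are linearly independent. Let
$$N_\delta=\{x\in U:\ h^\delta(x)=0\}.$$
For small $\delta$ this set lies in any prescribed neighborhood of $M$ and is compact. At its points, a constraint has a nonzero coefficient in (3.1) only if its value lies in $[0,3\delta/2]$. Hence $N_\delta$ is a $d$-dimensional $\mathcal C^2$ manifold without boundary.

The $N_\delta$ are the fibers of a proper submersion onto an interval $(0,\delta_0)$. They are therefore mutually $\mathcal C^1$-diffeomorphic, and thus $\mathcal C^2$-diffeomorphic [8, Chapter 2]. The *Morse number* $\mu$ is the least number of critical points of a Morse function on $N_\delta$. By the next lemma and the classical Morse inequalities, $\mu$ is at least the sum of the Betti numbers of $M$.

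**Lemma 3.1** *For small $\delta$ there is a $\mathcal C^2$ map $\Phi$, defined near $M$, which restricts to a homeomorphism $M\to N_\delta$. For each $\bar x\in M$, with $I=I_{rs}(\bar x)$, the following hold.*

1. *We have $t_I\circ\Phi=t_I$ on $M$ near $\bar x$, and the $t_m$, $m\in I$, have independent differentials on $N_\delta$ at $\Phi(\bar x)$.*
2. *Let $y$ be a $\mathcal C^2$ map near $\Phi(\bar x)$ such that $(t_I,y)$ restricts to a chart of $N_\delta$. Then $y\circ\Phi$ and the constraints active at $\bar x$ form $\mathcal C^2$ coordinates of $\mathbb R^n$ near $\bar x$.*

*Proof* We first construct maps which shift the nearly active constraints by prescribed amounts. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2\eta,2\eta]$ and to $0$ outside $[-3\eta,3\eta]$. Put $E(x)=\operatorname{diag}(\chi(F_j(x)))$.

The matrix $E\,DF\,DF^T+\mathrm{Id}-E$ is nonsingular on $M$. Indeed, a vector $\xi$ in its kernel has $\xi_j=0$ whenever $E_{jj}=0$. Multiplying the other rows by $\xi_j/E_{jj}$ and summing gives $\|DF^T\xi\|^2\le0$. Hence $\xi=0$ by the choice of $\eta$.

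Choose a smooth matrix function $W$ so close to $DF^T$ that $E\,DF\,W+\mathrm{Id}-E$ is nonsingular on $M$. By the Implicit Function Theorem and compactness, the equation
$$E(x)\big(F(x+W(x)\xi)-F(x)-p\big)+(\mathrm{Id}-E(x))\xi=0$$
has a $\mathcal C^2$ solution $\xi(x,p)$ near $M\times\{0\}$ with $\xi(x,0)=0$. The maps $\Theta_p(x)=x+W(x)\xi(x,p)$ satisfy $\Theta_0=\mathrm{id}$ and
$$F_j(\Theta_p(x))=F_j(x)+p_j\quad\text{if } |F_j(x)|\le2\eta.\tag{3.2}$$
Moreover, $(x,p)\mapsto(\Theta_p(x),p)$ is a $\mathcal C^2$ diffeomorphism between neighborhoods of $M\times\{0\}$.

For $a\in\mathbb R^l$ put $p(a)=(e_\delta(a),e_\delta(a))$. Here and below, $e_\delta$ and absolute values act componentwise. Define
$$\Phi(x)=\Theta_{p(r(x)+s(x))}(x),\qquad\Psi(x')=\Theta^{-1}_{p(|t(x')|)}(x').$$
For small $\delta$, the map $\Phi$ is $\mathcal C^2$ near $M$, and $\Psi$ is continuous on $N_\delta$.

Suppose that $x'=\Theta_{(q,q)}(x)$ with $q\in[0,\delta/2]^l$, and that $x\in M$ or $x'\in N_\delta$. For small $\delta$ we have $\|F(x')-F(x)\|_\infty\le\eta/4$ and $|\min\{r_m(x),s_m(x)\}|\le\eta/2$. There are two cases for each $m$.

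- If $\max\{r_m(x),s_m(x)\}\le2\eta$, then both constraints increase by $q_m$, by (3.2). Thus $t_m(x')=t_m(x)$.
- Otherwise, the smaller constraint increases by $q_m$ and remains the smaller one, and $|t_m|>\eta>\delta$ at both points.

In either case,
$$\min\{r_m,s_m\}(x')=\min\{r_m,s_m\}(x)+q_m,\qquad e_\delta(|t_m(x')|)=e_\delta(|t_m(x)|).$$
Since $r+s=|t|$ on $M$, these identities show that $\Phi:M\to N_\delta$ and $\Psi:N_\delta\to M$ are well defined and mutually inverse.

The first case gives the identity in (1). By (3.1) and the choice of $\eta$, the gradients $Dh^\delta_m$, $m\in L$, and $Dt_m$, $m\in I$, are independent at $\Phi(\bar x)$. This proves (1).

For (2), let $S\subset M$ be the local manifold on which all constraints active at $\bar x$ vanish. It is mapped by $\Phi$ into $S'=N_\delta\cap\{t_I=0\}$, and both have dimension $d-|I|$. On $S'$ near $\Phi(\bar x)$, each $t_m$ vanishes either identically or nowhere. So $\Psi$ is $\mathcal C^2$ there, and $\Phi:S\to S'$ is a local diffeomorphism. Hence $y\circ\Phi$ is a chart of $S$, which proves (2). □

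We fix a small $\delta$, write $N=N_\delta$, and identify $M$ with $N$ through $\Phi$. A chart $(t,y)=(t_I,y)$ as in Lemma 3.1, centered at $\bar x$, is called *adapted*. Let $z=(r_I,s_I)$, and let $w$ collect the other constraints active at $\bar x$. In the coordinates $(z,w,y)$, the set $M$ is given by $w=0$ and $\min\{r_m,s_m\}=0$, $m\in I$. On $M$ we have $\|z\|=\|t\|$.

A function on $M$ is *admissible* if it is locally the restriction of a $\mathcal C^2$ function on $\mathbb R^n$. A partition of unity then gives a global extension, and local extensions may be prescribed near finitely many points. By Lemma 3.1, every $\mathcal C^2$ function on $N$ is admissible.

Let $\varphi=f|_M$. In the coordinates $(z,w,y)$ one reads off that a point of the chart is W-stationary exactly when
$$D_y\varphi=0\quad\text{and}\quad\partial\varphi/\partial t_m=0\ \text{ for all } m\in I\text{ with } t_m\ne0.\tag{3.3}$$
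If $t_m=0$, then $\rho_m$ and $\sigma_m$ are the directional derivatives of $\varphi$ in the directions of increasing and decreasing $t_m$, respectively. In particular, our stationarity concepts depend only on $\varphi$. Where $\varphi$ is $\mathcal C^2$ on $N$, we have $\sigma_m=-\rho_m$ for biactive $m$. Consequently,
$$\text{for } g\in\mathcal C^2(N,\mathbb R),\text{ both }\Sigma^M(g)\text{ and }\Sigma^C(g)\text{ equal the set of critical points of } g.\tag{3.4}$$

**Lemma 3.2** *If all C-stationary points of $f$ are nondegenerate, then $|\Sigma^C(f)|\ge\mu$.*

*Proof* We may assume that $\Sigma^C(f)$ is finite. In this proof we let $\delta$ tend to zero and restrict $f$ itself to $N_\delta\subset\mathbb R^n$.

At a critical point of $f|_{N_\delta}$ write $Df=\sum_m\lambda_mDh_m^\delta$, and put
$$\rho_m=\tfrac12\lambda_m(1-\omega_m),\qquad\sigma_m=\tfrac12\lambda_m(1+\omega_m).$$
Then $\rho_m\sigma_m\ge0$. Only constraints with values in $[0,3\delta/2]$ have nonzero multipliers, so the multipliers are bounded. As $\delta\to0$, every accumulation point of $(x,\rho,\sigma)$ is therefore a C-stationary point with its Lagrange vector.

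Fix such a triple $(\bar x,\bar\rho,\bar\sigma)$ and let $I=I_{rs}(\bar x)$. For $m\notin I$, the function $h_m^\delta$ equals the active constraint $w_m$ near $\bar x$. For $m\in I$ we have $\bar\rho_m\bar\sigma_m>0$. Thus $\lambda_m$ is near $\bar\rho_m+\bar\sigma_m\ne0$, and $\tau_m=t_m/\delta$ is near the unique $\bar\tau_m\in(-1,1)$ with
$$\theta'(\bar\tau_m)=(\bar\sigma_m-\bar\rho_m)/(\bar\sigma_m+\bar\rho_m).$$
In the unknowns $(x,\lambda,\tau)$, the Lagrange system reads
$$\begin{aligned}
&Df=\sum_{m\notin I}\lambda_mDw_m+\sum_{m\in I}\frac{\lambda_m}2\Big((1-\theta'(\tau_m))Dr_m+(1+\theta'(\tau_m))Ds_m\Big),\\
&w=0,\qquad r_m-s_m=\delta\tau_m,\qquad r_m+s_m=\delta\theta(\tau_m),\quad m\in I.
\end{aligned}$$
This system is $\mathcal C^1$ in the unknowns and in $\delta$, also at $\delta=0$.

The substitution $(\lambda_m,\tau_m)\mapsto(\rho_m,\sigma_m)$ has determinant $\lambda_m\theta''(\tau_m)/2\ne0$. For $\delta=0$ it turns the system into the Lagrange system in which all constraints active at $\bar x$ are equations. The Jacobian of that system is nonsingular by MPCC-LICQ and nondegeneracy. So for small $\delta$ there is exactly one nearby solution, and its Jacobian is nonsingular.

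For $\delta>0$, eliminating $\tau$ amounts to taking a Schur complement and preserves nonsingularity. Hence $f|_{N_\delta}$ is a Morse function with $|\Sigma^C(f)|$ critical points. □

We give $N$ a compatible $\mathcal C^\infty$ structure [8, Chapter 2]. By approximation, $\mu$ is attained by a smooth Morse function. We use two classical facts, which follow from cancellation and creation of critical points, see [16] and [15, §8].

**Proposition 3.1** *On a compact connected smooth manifold without boundary, of dimension $d\ge1$, the following hold.*

1. *Some Morse function with the least number of critical points has exactly one local minimizer and one local maximizer.*
2. *For $0\le q<d$, a Morse function can be changed near a regular point so that it gains exactly two nondegenerate critical points, of indices $q$ and $q+1$.*

**Lemma 3.3** *Let $g_0$ be a smooth Morse function on $N$ with critical points $p_1,\dots,p_k$, where $d\ge2$ or $k=2$. Let $x_1,\dots,x_k\in N$ be distinct, and let $\zeta_i$ be a $\mathcal C^2$ chart centered at $x_i$. Let $Q_i$ be a diagonal quadratic form with entries $\pm1$ whose index is that of $p_i$. Then some $g\in\mathcal C^2(N,\mathbb R)$ has exactly the critical points $x_1,\dots,x_k$ and equals $g_0(p_i)+Q_i\circ\zeta_i$ near $x_i$.*

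*Proof* The diffeomorphisms of $N$ act transitively on ordered $k$-tuples of distinct points, so we may assume $p_i=x_i$. By the Morse Lemma, $g_0=g_0(p_i)+Q_i\circ\zeta_i'$ in some chart $\zeta_i'$. Reflecting a coordinate does not change $Q_i$. We may therefore assume that the germ $(\zeta_i')^{-1}\circ\zeta_i$ preserves orientation.

Such a germ extends to a $\mathcal C^2$ diffeomorphism supported in an arbitrarily small neighborhood of $x_i$. Indeed, in a chart its linear part is a product of matrix exponentials, which are realized by flows of cut-off linear vector fields. The remaining factor has the form $\mathrm{id}+R$ with $R(0)=0$ and $DR(0)=0$. It is realized by $\mathrm{id}+\chi(\cdot/\varepsilon)R$, where $\chi$ is a cut-off function and $\varepsilon$ is small. Composing $g_0$ with these $k$ diffeomorphisms gives $g$. □

## 4 The Number of M-stationary Points

We begin with a simple instance of the known effect on which the construction rests.

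**Example 4.1** Minimize $x_1+x_2$ subject to $\min\{1-x_1^2,1-x_2^2\}=0$. The feasible set is the boundary of a square, and the W-stationary points are its corners. At the maximizer $(1,1)$ both multipliers are negative. At $(1,-1)$ and $(-1,1)$ they have opposite signs. So $(-1,-1)$ is the only M-stationary point.

We will move the unwanted critical points of a Morse function to biactive points and give them a pair of negative multipliers. The next lemma provides this local change.

**Lemma 4.1** *Let $g$ be admissible. Suppose that, on an open neighborhood $O\subset M$ of $\bar x$ within an adapted chart,*
$$g=\mathrm{const}+\sum_{m\in I}\alpha_mt_m^2+Q(y),$$
*where $\alpha_m=\pm1$ and $Q$ is a nonsingular quadratic form. Then $g$ can be changed on a compact subset of $O$ into an admissible function whose only W-stationary point in $O$ is $\bar x$. This point is nondegenerate, and $\rho_m$ and $\sigma_m$ both have the sign $\alpha_m$, $m\in I$.*

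*Proof* Let $\chi(t,y)\ge0$ be smooth, compactly supported in $O$ and equal to $1$ near $0$. Put
$$\varphi=g+\varepsilon\chi\sum_{m\in I}\alpha_m|t_m|.$$
This function is admissible because $|t_m|=r_m+s_m$ on $M$. If $t\ne0$, choose $m$ with $|t_m|$ maximal. For small $\varepsilon>0$,
$$\alpha_m\operatorname{sign}(t_m)\frac{\partial\varphi}{\partial t_m}\ge\big(2-\varepsilon d\max\|D\chi\|\big)|t_m|>0,$$
so (3.3) fails. If $t=0$, then $\varphi=\mathrm{const}+Q(y)$, and (3.3) holds only for $y=0$. There the reduced Hessian is $D^2Q$, and $\rho_m=\sigma_m=\varepsilon\alpha_m$. □

The second local change inserts an arbitrary strongly stable point. Its proof uses both implications of Proposition 2.1.

**Lemma 4.2** *Let $\bar x$ be a strongly stable M-stationary point of $\bar f$ with quadratic index $q$. There are an adapted chart $(t,y)$ at $\bar x$ and a diagonal form $Q(y)$, with entries $\pm1$ and index $q$, such that the following holds.*

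*If $g$ is admissible and equals $\mathrm{const}+\|t\|^2+Q(y)$ on an open neighborhood $O\subset M$ of $\bar x$, then some $f\in\mathcal C^2(\mathbb R^n,\mathbb R)$ satisfies:*

- *$f=g$ on $M$ outside a compact subset of $O$;*
- *$f-\bar f$ is constant near $\bar x$ in $\mathbb R^n$;*
- *$\Sigma^M(f)\cap O=\{\bar x\}$.*

*Proof* We may take the constant and $\bar f(\bar x)$ to be zero.

*Step 1: the Taylor polynomial.* Start with any adapted chart. Let $\hat f$ be the second order Taylor polynomial of $\bar f$ in the coordinates $(z,w,y)$. The active constraints are linear in these coordinates, so $D^2\hat f$ represents the Hessian of the Lagrange function.

By Proposition 2.1 with $Z'=\emptyset$, its $y$-block is nonsingular. After a linear change of $y$, completing the square gives
$$\hat f(z,0,y)=\psi(z)+Q(y-Az),\qquad\psi(z)=\lambda^Tz+R(z).$$
Here $Q$ is as stated, $A$ is a matrix, $R$ is a quadratic form and $\lambda=(\rho_I,\sigma_I)\ge0$.

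Split $z=(z',z'')$, where $z''$ collects the components with $\lambda_j=0$. By Schur's determinant formula, condition (2) of Proposition 2.1 says that all principal minors of the $z''$-block of $R$ are positive. So this block is positive definite. With suitable constants $c_0,C_0>0$ we get, for $z\ge0$,
$$D\psi(z)z=\lambda^Tz+2R(z)\ge c_0\|z'\|+c_0\|z''\|^2-C_0\|z'\|\,\|z\|.$$
Choose $a>0$ so small that the right-hand side is positive for $0<\|z\|\le a$, and that the feasible points of the box $\|z\|\le a$, $\|y\|\le a$ lie in $O$.

*Step 2: interpolation in $z$.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $0<\varepsilon<a/2$, the derivative of $\chi(\|z\|/\varepsilon)\psi(z)$ in the direction $z$ is
$$\chi(\|z\|/\varepsilon)D\psi(z)z+\chi'(\|z\|/\varepsilon)\frac{\|z\|}{\varepsilon}\psi(z).$$
The second term vanishes unless $\varepsilon/2\le\|z\|\le\varepsilon$. Its modulus is at most $C_1\|z\|$, with $C_1$ independent of $\varepsilon$.

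For small $\varepsilon$ there is a smooth function $\kappa$ such that

- $\kappa=0$ on $[0,\varepsilon/4]$ and $\kappa'>0$ on $(\varepsilon/4,\infty)$,
- $\kappa'>C_1$ on $[\varepsilon/2,\varepsilon]$,
- $\kappa(\tau)=\tau^2$ for $\tau\ge a/2$.

These requirements are compatible because the second one forces an increase of order $\varepsilon$ only. The function
$$\tilde\psi(z)=\chi(\|z\|/\varepsilon)\psi(z)+\kappa(\|z\|)$$
equals $\psi$ near $0$ and $\|z\|^2$ for $\|z\|\ge a/2$. It satisfies $D\tilde\psi(z)z>0$ for all $z\ge0$, $z\ne0$.

*Step 3: interpolation in $y$.* Put
$$G(z,y)=\chi(\|y\|/a)\tilde\psi(z)+\big(1-\chi(\|y\|/a)\big)\|z\|^2+Q(y).$$
Outside the box, $G=\|z\|^2+Q(y)$. At a W-stationary point of $G$ we have $D_zG\,z=0$, hence $z=0$. Since $G(0,y)=Q(y)$, also $y=0$.

For small $\varepsilon'>0$, the map
$$\Lambda(z,y)=\big(z,\ y-\chi(\|z\|/\varepsilon')\chi(\|y\|/a)Az\big)$$
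is a diffeomorphism, because the $y$-derivative of the subtracted term is $O(\varepsilon')$. It preserves $z$ and is the identity outside the box. So the origin is also the only W-stationary point of $G\circ\Lambda$, and $G\circ\Lambda=\hat f(z,0,y)$ near the origin. Replace $g$ by $G\circ\Lambda$ in the box, and extend the result to a function $f^1\in\mathcal C^2(\mathbb R^n,\mathbb R)$ with $f^1=\hat f$ near $\bar x$.

*Step 4: the Taylor remainder.* The functions $f^1$ and $\bar f$ agree to second order at $\bar x$. By Proposition 2.1, $\bar x$ is strongly stable for $f^1$. Moreover,
$$f=f^1+\chi(\|x-\bar x\|/\varepsilon'')(\bar f-f^1)$$
tends to $f^1$ in $\mathcal C^2$ as $\varepsilon''\to0$. For small $\varepsilon''$, it therefore has exactly one M-stationary point in the ball $B(\bar x,\bar\delta)$ that Definition 2.1 provides for $f^1$. This point is $\bar x$, since $f=\bar f$ near $\bar x$. Outside that ball nothing has changed. □

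We can now show that only one global condition can be added to Proposition 2.1.

**Theorem 4.1** *Assume (A), let $d\ge2$, and let $M$ contain a biactive point. Let $X$ be a finite set of strongly stable M-stationary points of some $\bar f\in\mathcal C^2(\mathbb R^n,\mathbb R)$. The following are equivalent.*

(i) *There is $f\in\mathcal C^2(\mathbb R^n,\mathbb R)$ with $\Sigma^M(f)=X$ such that $f-\bar f$ is constant near each point of $X$.*

(ii) *$X$ contains a local minimizer of $\bar f$ on $M$.*

*Proof* (i) ⇒ (ii). A global minimizer of $f$ on $M$ belongs to $X$ and is a local minimizer of $\bar f$.

(ii) ⇒ (i). Let $k_0$ be the number of points of $X$ with quadratic index $0$. By (ii), $k_0\ge1$. Start with the Morse function of Proposition 3.1(1) and create $k_0-1$ pairs of critical points with indices $(0,1)$. Then create pairs with indices $(q,q+1)$, $1\le q<d$, until each index $1,\dots,d$ occurs at least $|X|$ times. This uses $d\ge2$.

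Assign to the points of $X$ distinct critical points whose indices equal their quadratic indices. Every unassigned critical point then has positive index.

An adapted chart at a biactive point shows that infinitely many points of $M$ have exactly one biactive index. For each unassigned critical point choose such a point outside $X$, all of them distinct. At each chosen point take an adapted chart and a diagonal form of the required index in which $t^2$ has coefficient $-1$. At the points of $X$ take the charts and the forms $\|t\|^2+Q(y)$ of Lemma 4.2.

Lemma 3.3 gives a function $g$ with these normal forms and no other critical points. In disjoint neighborhoods, apply Lemma 4.2 at the points of $X$ and Lemma 4.1 at the other critical points. Each of the latter acquires two negative biactive multipliers, so it is not M-stationary. By (3.4), there is no M-stationary point outside these neighborhoods. Extend the resulting function to $\mathbb R^n$, using the extensions from Lemma 4.2 near $X$. □

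**Corollary 4.1** *Under the assumptions on $M$ in Theorem 4.1, let $k_0\ge1$ and $k_1,\dots,k_d\ge0$ be arbitrary integers. Then some polynomial in $\mathcal F$ has exactly $k_q$ M-stationary points of quadratic index $q$, for $q=0,\dots,d$.*

*Proof* Near a point that is not biactive, $M$ is a $d$-dimensional $\mathcal C^2$ submanifold of $\mathbb R^n$. Prescribe nondegenerate critical points with the required indices at such points, and apply Theorem 4.1. Approximate $f$ by a polynomial in $\mathcal C^2$ on a large ball. By Lemma 2.1(1) and its proof, the M-stationary points keep their number and move only slightly. By continuity they remain nondegenerate and keep their indices. □

We turn to the lower bound that remains valid. Put
$$\nu_1=\min_{f\in\mathcal F}|\Sigma^M(f)|,\qquad\nu_2=\min_{f,\,-f\in\mathcal F}\big(|\Sigma^M(f)|+|\Sigma^M(-f)|\big).$$
Let $V\in\{0,1,\dots,\infty\}$ be the number of points of $M$ with at least two biactive indices.

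**Theorem 4.2** *Assume (A).*

1. *If $M$ has no biactive point, then $\nu_1=\mu$ and $\nu_2=2\mu$.*
2. *If $M$ has a biactive point, then*
$$\nu_1=1,\qquad\nu_2=\max\{2,\mu-V\}.$$

*In each case, a single polynomial attains both minima.*

*Proof* In case (1) we have $N_\delta=M$ for small $\delta$. By Proposition 2.1, $f\in\mathcal F$ means that $f|_M$ is a Morse function, and the formulas follow. Now consider case (2).

*Lower bounds.* The existence of minimizers gives $\nu_1\ge1$ and $\nu_2\ge2$. Let $f,-f\in\mathcal F$. By Lemma 2.1, adding a suitable small linear function makes all W-stationary points nondegenerate and changes neither count.

Passing from $f$ to $-f$ reverses the signs of all multipliers. So a C-stationary point of $f$ with at most one biactive index is M-stationary for $f$ or for $-f$. At most $V$ other C-stationary points exist. By Lemma 3.2,
$$|\Sigma^M(f)|+|\Sigma^M(-f)|+V\ge|\Sigma^C(f)|\ge\mu.$$

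*Available points.* At least $\mu$ points have exactly one biactive index. For $d\ge2$ there are infinitely many. For $d=1$, the set $M$ is a circle and $\mu=2$. Some $t_m$ changes sign at a biactive point, so it has a second zero on $M$.

Also, the number of points with exactly two biactive indices is $V$. Indeed, an adapted chart shows that infinitely many such points lie near any point with more than two.

*Construction.* Take the Morse function of Proposition 3.1(1). It has $\mu-2$ critical points with indices in $\{1,\dots,d-1\}$. Let $k=\min\{V,\mu-2\}$. Use Lemma 3.3 to place the critical points as follows, with normal forms as in Lemma 4.1.

- The minimizer goes to a point with one biactive index, with $\alpha=1$.
- Exactly $k$ of the points with indices in $\{1,\dots,d-1\}$ go to points with two biactive indices, with $\alpha=(1,-1)$.
- The remaining $\mu-1-k$ points go to points with one biactive index, with $\alpha=-1$.

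Apply Lemma 4.1 at each of them, and let $f$ extend the result. By (3.4), these $\mu$ points are exactly the C-stationary points of $f$, and hence of $-f$. All of them are nondegenerate.

Only the first point is M-stationary for $f$. Exactly the points of the third group are M-stationary for $-f$. Thus $f,-f\in\mathcal F$, $|\Sigma^M(f)|=1$, and the total is $\mu-k=\max\{2,\mu-V\}$.

Finally, in both cases, approximate an optimal $f$ by a polynomial and add a small generic linear function. By Lemma 2.1, the resulting polynomial and its negative lie in $\mathcal F$ and have the same counts as $f$ and $-f$. □

**Example 4.2** Let $n=3$ and $l=1$. Let $0$ be a regular value of $r$, and let $\{r\ge0\}$ be a compact handlebody of genus $\gamma$. Let $s$ be affine.

If $s>0$ on the handlebody, then every $f\in\mathcal F$ has at least $2\gamma+2$ M-stationary points. Now move the plane $s=0$ so that it cuts off a small cap transversally. Then $M$ is still a surface of genus $\gamma$, and its biactive points form one small contractible circle. By Theorem 4.2, some polynomial $f\in\mathcal F$ has a single M-stationary point. For every such $f$ with $-f\in\mathcal F$, the objective $-f$ has at least $2\gamma+1$ of them.

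## 5 Linear Objective Functions

The objectives in Section 4 were tailored to the feasible set. We now consider all linear objectives at once. Let $\bar\nu(M)$ be the mean of $|\Sigma^M(c^Tx)|$ over the unit sphere, which is finite by Lemma 2.1(3).

For $f\in\mathcal C^2(\mathbb R^n,\mathbb R)$ define the lifted feasible set
$$M_f=\{(x,x_{n+1}):\ x\in M,\ \min\{x_{n+1}-f(x),1\}=0\}.$$
It satisfies (A). Its smoothing is the graph of $f$ over $N_\delta$, and the new index is never biactive. By Theorem 4.2 it has the same value of $\nu_2$ as $M$.

**Theorem 5.1** *Assume (A). Then*
$$\bar\nu(M)\ge\tfrac12\nu_2=\inf_f\bar\nu(M_f).$$
*In particular, if no point has two or more biactive indices, then $\bar\nu(M)$ is at least half the sum of the Betti numbers of $M$.*

*Proof* For almost all $c$, both $c^Tx$ and $-c^Tx$ lie in $\mathcal F$. Averaging over $c$ gives $\bar\nu(M)\ge\nu_2/2$, and likewise $\bar\nu(M_f)\ge\nu_2/2$. The last assertion follows from Theorem 4.2 with $V=0$.

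Now let $f$ attain $\nu_2$. For $(c,a)\in\mathbb R^n\times\mathbb R$ put
$$H(c,a)=|\Sigma^M(c^Tx+af)|.$$
For $K>0$, the objective $c^Tx+ax_{n+1}$ has $H(c,Ka)$ M-stationary points on $M_{Kf}$. The function $H$ is constant on open rays. It is integrable on the unit sphere $S^n$, by Lemma 2.1(3) applied to $M_f$. By Lemma 2.1(1), there is $\varepsilon>0$ such that $H$ equals $|\Sigma^M(f)|$ and $|\Sigma^M(-f)|$, respectively, on the two caps of $S^n$ given by $\|c\|<\varepsilon$.

Hence $\bar\nu(M_{Kf})$ is the mean of $H$ under the centered Gaussian distribution with covariance $\operatorname{diag}(1,\dots,1,K^2)$. Integrating along rays, we obtain
$$\bar\nu(M_{Kf})=\int_{S^n}H(c,a)\,K^{-1}\big(\|c\|^2+a^2/K^2\big)^{-(n+1)/2}\,d\mathsf u(c,a),$$
where $\mathsf u$ is the uniform probability measure. The weight is a probability density which is even in $a$. Outside the caps it is at most $K^{-1}\varepsilon^{-(n+1)}$. As $K\to\infty$, the integral outside the caps thus tends to $0$, and the mass of each cap tends to $1/2$. Therefore $\bar\nu(M_{Kf})\to\nu_2/2$. □

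The Betti number bound in Theorem 5.1 applies whenever $l=1$ or $d=1$. It fails for every other pair $(l,d)$.

**Theorem 5.2** *Let $l,d,k\ge2$ and $n=l+d$. There are smooth concave functions $r_m,s_m$ on $\mathbb R^n$, $m\in L$, such that:*

1. *$M[r,s]$ satisfies (A) and has first Betti number at least $k-1$;*
2. *for every $c$ outside a finite union of proper linear subspaces, $c^Tx$ has exactly one M-stationary point, and this point is strongly stable.*

*Proof* It suffices to treat $l=2$. Each further index can be supplied by a new variable $x_j$ with the constraint $\min\{x_j,1\}=0$.

*The feasible set.* Let $\Pi=\{u\in\mathbb R^2:\ell_i(u)\ge0,\ i=1,\dots,2k\}$ be a regular $2k$-gon. Here the $\ell_i$ are affine, and the edges $E_i=\Pi\cap\{\ell_i=0\}$ are in cyclic order. Edges of equal parity are disjoint. After scaling the $\ell_i$, we may assume that at each point of $\Pi$ the inequality $\ell_i<2$ holds for at most one odd and at most one even $i$.

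The function $\phi(\tau)=\frac12(\tau+1-\theta(\tau-1))$ is smooth, concave and nondecreasing. It equals $\tau$ for $\tau\le0$ and $1$ for $\tau\ge2$. For $x=(u,\xi,v)\in\mathbb R^2\times\mathbb R\times\mathbb R^{d-1}$ define
$$\begin{aligned}
r_1&=\sum_{i\text{ odd}}\phi(\ell_i(u))-(k-1),&\qquad s_1&=1-\xi^2,\\
r_2&=\sum_{i\text{ even}}\phi(\ell_i(u))-(k-1),&\qquad s_2&=1-\|v\|^2.
\end{aligned}$$
Since $\phi\le1$, the inequalities $r_1,r_2\ge0$ imply $u\in\Pi$. On $\Pi$, both functions are nonnegative, $r_1$ vanishes exactly on the odd edges, and $r_2$ vanishes exactly on the even edges. On $E_i$, the gradient of the function of the corresponding parity is $D\ell_i$. Hence $M$ is nonempty and compact, and MPCC-LICQ holds everywhere.

*The M-stationary points.* Let $c=(c_u,c_\xi,c_v)$, where $c_\xi\ne0$, $c_v\ne0$, and $c_u^T$ is not a multiple of any $D\ell_i$. W-stationarity requires
$$c_u^T=\rho_1D_ur_1+\rho_2D_ur_2,\qquad c_\xi=-2\sigma_1\xi,\qquad c_v=-2\sigma_2v.$$
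By the choice of $c$, all four multipliers are nonzero. So all four constraints are active, and M-stationarity means that all four multipliers are positive.

Positivity of $\rho_1,\rho_2$ says that $u$ is the vertex minimizing $c_u^Tu$ over $\Pi$. Positivity of $\sigma_1,\sigma_2$ gives $\xi=-\operatorname{sign}c_\xi$ and $v=-c_v/\|c_v\|$. Thus there is exactly one M-stationary point. Its reduced Hessian is $2\sigma_2$ times the identity on $v^\perp\subset\mathbb R^{d-1}$, so it is nondegenerate. This proves (2).

*The topology.* By MPCC-LICQ, $M$ is locally connected. Each of its components is compact and therefore contains a local minimizer. By (2), $M$ is connected.

Let $\Gamma$ be the graph with two vertices $\pm1$ joined by $k$ copies of $[-1,1]$, one for each odd $i$. If $(u,\xi,v)\in M$ and $|\xi|<1$, then $u$ lies on exactly one odd edge $E_i$. Send this point to the point $\xi$ of the $i$-th copy, and send the points with $\xi=\pm1$ to the corresponding vertex. This defines a continuous map $M\to\Gamma$.

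For a fixed unit vector $v^*$, the set $M$ contains the two polygons $\Pi\times\{\pm1\}\times\{v^*\}$ and the strips $E_i\times[-1,1]\times\{v^*\}$, $i$ odd. So every cycle of $\Gamma$ is the image of a closed path in $M$. The map is therefore surjective on first homology. Since $\Gamma$ has first Betti number $k-1$, this proves (1). □

## 6 Final Remarks

**Remark 6.1** By Lemma 3.2 and the construction in Theorem 4.2, $\mu$ is the least number of C-stationary points of an objective whose C-stationary points are all nondegenerate. In particular, $\mu$ does not depend on the choice of $\theta$. The constructed objective attains this minimum, so reducing the M-stationary set to one point costs no additional C-stationary points.

**Remark 6.2** An S-stationary point is a W-stationary point whose biactive multipliers are all nonnegative. For $f\in\mathcal F$, the S-stationary and M-stationary points coincide by Proposition 2.1. Our constructions therefore give the same counts for S-stationarity and for every concept between the two. For instance, the choice $k_0=2$, $k_1=\dots=k_d=0$ in Corollary 4.1 shows that none of these concepts admits a mountain pass theorem on any feasible set covered by that corollary.

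**Remark 6.3** The assumption $d\ge2$ in Theorem 4.1 cannot be dropped. On a circle, two strict local maximizers force two local minimizers. So a set consisting of one minimizer and two nondegenerate maximizers that are not biactive is never the whole M-stationary set. The biactive point is needed by Theorem 4.2(1). Noncompact feasible sets and additional inequality constraints are not covered by our proofs.
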